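# Short Proofs of the Egonet Guarantees for Detecting and Localizing Anomalous Cliques

Claude

*Autonomous unpublished manuscript*

**Abstract:** A clique planted in a network raises the number of edges among the neighbors of each of its members. Bhadra and Sengupta turned this observation into a method for detection and localization in inhomogeneous networks. Their central result shows that it detects a clique in a random dot product graph with unknown parameters. We give a one-page proof of that theorem, which treats the null and the alternative together and sharpens the null bound. The proof works with the residual of the fitted model and never estimates the latent positions. We also give short proofs of the companion results for known edge probabilities and for the Erdős–Rényi and Chung–Lu models. Three of the original localization statements are false as printed. For each we give a counterexample and prove a corrected statement.

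## 1 Introduction

Let $A$ be the adjacency matrix of a simple graph on $[n]$ with independent edges. The *detection* problem is to test

$$H_0:\ A_{jl}\sim\text{Bernoulli}(P_{jl})\qquad\text{vs.}\qquad H_1:\ A_{jl}\sim\text{Bernoulli}(Q_{jl})\qquad(j<l),$$

where $Q_{jl}=1$ for distinct $j,l$ in an unknown set $S$, and $Q_{jl}=P_{jl}$ otherwise. The *localization* problem is to find $S$.

For constant $P$ this is the planted clique problem (Alon, Krivelevich and Sudakov, 1998), and Arias-Castro and Verzelen (2014) studied the associated testing problem. For inhomogeneous $P$, Bogerd et al. (2021) analyzed scan tests, Miller et al. (2015) used the spectrum of a residual matrix, and Jin et al. (2023) used signed quadrilaterals. Bhadra and Sengupta, henceforth [BS], address both problems with one statistic per node, the centered egonet degree.

The main theorem of [BS], their Theorem 3.7, covers the random dot product graph (RDPG), the most general model they fit. Under $H_0$, its proof invokes the entrywise eigenvector expansion of Xie (2024). Under $H_1$, it follows Athreya et al. (2017), aligning two spectral embeddings by a rotation and bounding a series of remainder matrices. We know of no other proof.

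Our proof needs no embedding, rotation or entrywise theory. The egonet statistic is a quadratic form in the residual $A-\widehat P$, and this residual is $A$ compressed by a spectral projector. We replace the projector by its population version in one line. What remains are weighted sums of independent edges. The companion results also reduce to such sums, so the Hanson–Wright inequality used in [BS] is not needed either.

The statistics, the comparison matrix $\check P$ below, and the device of conditioning on a node's neighborhood come from [BS]. Linearizing a truncated spectral decomposition is classical; see Vu, Chunikhina and Raich (2021) and the references there. We derive the form that we need. For the Chung–Lu model we use the familiar fact that the modularity matrix has zero row sums (Newman, 2006).

Section 2 recalls the method. Section 3 states the results, numbered as in [BS], and compares them with the originals. Section 4 is a brief discussion, and the Appendix contains the proofs. The main theorem is proved in Section 5.5, independently of Sections 5.1–5.4.

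*Notations:* Put $L=\log n$ and $k=|S|$. For a matrix $M$, we write $\|M\|$, $\|M\|_F$ and $\|M\|_*$ for the operator, Frobenius and nuclear norms, and $\|M\|_{2\to\infty}$ for the largest Euclidean row norm. Also, $\|M\|_{1,1}=\sum_{j,l}|M_{jl}|$ and $\delta(M)=\max_j\sum_l|M_{jl}|$. We write $f\ll g$ for $f=o(g)$. A statement holds *whp* if, for every fixed $c>0$, it holds with probability $1-O(n^{-c})$, with implied constants that may depend on $c$. All asymptotic bounds on random quantities are meant whp. By a union bound they then hold for all nodes at once.

## 2 The egonet method

Let $a_i$ and $q_i$ be the $i$th columns of $A$ and $Q$, and let $D_i=\|a_i\|^2$ be the degree of node $i$. Given an estimate $\widehat P$, the centered egonet degree is $T_i=\sum_{j<l}A_{ij}A_{il}(A_{jl}-\widehat P_{jl})$. Equivalently,

$$2T_i=a_i^\top(A-\widehat P)a_i+\sum_jA_{ij}\widehat P_{jj}.\tag{1}$$

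The test rejects $H_0$ if some $T_i$ exceeds a threshold. The ranking algorithm sorts the nodes by decreasing $T_i$ and returns the longest initial segment $\widehat S$ that is a clique. We say that the statistics *separate* $S$ if $\min_{i\in S}T_i>\max_{v\notin S}T_v$. If they do, and no outside node is adjacent to all of $S$, then $\widehat S=S$.

### 2.1 Estimation of $P$

If $P$ is known, take $\widehat P=P$. Otherwise the theorems concern the following estimators.

* **Erdős–Rényi (ER) model.** Here $P_{jl}=p$ for $j\ne l$. In $T_i$, we estimate $p$ by the edge density among the pairs of $[n]\setminus\{i\}$ that are not contained in the neighborhood of $i$.
* **Chung–Lu model.** Here $P=\theta\theta^\top$ with $\theta\in[0,1]^n$, and $\widehat P=A\mathbf 1\mathbf 1^\top A/(\mathbf 1^\top A\mathbf 1)$.
* **RDPG model.** Here $P\in[0,1]^{n\times n}$ is positive semidefinite of known rank $d$. The estimate $\widehat P$ keeps the $d$ terms of the spectral decomposition of $A$ whose eigenvalues have the largest modulus.

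In the last two models $P$ retains its diagonal, so that its rank is exact. Otherwise its diagonal is zero.

## 3 Theoretical results

As in [BS], we assume throughout that $\delta:=\delta(P)\gg L$. Define

$$B=Q-P,\qquad \beta=\|B\|_{1,1},\qquad b=\|B\|.$$

The signal $B$ has entries in $[0,1]$ and zero diagonal, and it is supported on $S\times S$. We regard $H_0$ as the case $S=\emptyset$.

### 3.1 $P$ is known

Let $V_{jl}=P_{jl}(1-P_{jl})$ and $\sigma_{i,A}^2=\frac12a_i^\top Va_i$. Fix $c>1$ and set

$$C_i=\sigma_{i,A}\sqrt{2cL}+\tfrac{2c}{3}L,\qquad \nu=\sqrt{\|V\|_FL}\;\|Q\|_{2\to\infty}+\sqrt{\delta(Q)}\,L .$$

Let $\beta_0=\min_{i\in S}\|B^{-i}\|_{1,1}$, where $B^{-i}$ is $B$ without row and column $i$.

**Theorem 3.1 (Detection).** *Under $H_0$, $\mathbb P(T_i\le C_i)\ge1-2n^{-c}$ for every $i$. Under $H_1$, if $\beta_0\gg\nu$, then whp $T_i>C_i$ for all $i\in S$.*

**Theorem 3.2 (Localization).** *Under $H_1$, let $G=\beta_0-\max_{v\notin S}q_v^\top Bq_v$. If $G\gg\nu+kL$, then whp the statistics separate $S$ and $\widehat S=S$.*

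The detection hypothesis of [BS] implies $\beta_0\gg\nu$. Their localization hypothesis implies $G\gg(\|B\|_F+\delta(P_S))L$, where $P_S$ is the restriction of $P$ to $S\times S$. This gives $G\gg kL$, because $\|B+P_S\|=k-1$.

The condition $G\gg\nu$ is missing from their statement. Their proof needs it, and Example 1 in Section 5.7 shows that it cannot be omitted. Their further condition for exact recovery is unnecessary.

### 3.2 $P$ is unknown

#### 3.2.1 ER model

Assume $p\le p_1$ for a constant $p_1<1$.

**Theorem 3.3 (Detection).** *Under $H_0$, $T_i=O\big(np^{3/2}\sqrt{(1-p)L}+L\big)$. Under $H_1$, if $L\ll k\ll n$ and $k^2\gg np^{3/2}\sqrt L$, then $T_i=(1-p+o(1))k^2/2$ for all $i\in S$.*

**Theorem 3.4 (Localization).** *Under $H_1$ and the same conditions, whp the statistics separate $S$ and $\widehat S=S$.*

These conditions follow from the assumption of [BS] that $npL^{(1+\alpha)/2}\ll k\ll n$ for some $\alpha>0$.

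#### 3.2.2 Chung–Lu model

Put $s=\sum_j\theta_j$. Under $H_1$, assume

$$\delta\sqrt L\ll\beta\ll s^2,\qquad\delta(B)\ll\delta,\qquad\sum_{j\in S}\theta_j\ll s.\tag{2}$$

**Theorem 3.5 (Detection).** *Under $H_0$, $T_i=O(\delta\sqrt L)$. Under $H_1$ and (2), if $i\in S$ satisfies $\max_{j\notin S}P_{ij}\le p_1$ for a constant $p_1<1$, then $2T_i\ge((1-p_1)^2-o(1))\beta$.*

**Theorem 3.6 (Localization).** *Under $H_1$ and (2), suppose that $k\gg L$ and $\max_{j,l}P_{jl}\le p_1$ for a constant $p_1<1/3$. Then whp the statistics separate $S$ and $\widehat S=S$.*

Theorem 3.5 contains the original, which takes $p_1=\sqrt5-2$. In [BS], localization is asserted without proof under the detection hypotheses alone. Example 2 refutes that assertion.

#### 3.2.3 RDPG model

Assume, as [BS] do, that $\lambda_d(P)\ge c_1\delta$ for a constant $c_1>0$. Let $\check P$ be the best rank-$d$ approximation of $Q$, and put

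$$N=Q-\check P,\qquad \tau_i=q_i^\top Nq_i .$$

The following is the main theorem.

**Theorem 3.7 (Detection).** *Under $H_0$, $|T_i|=O(\delta\sqrt L)$. Under $H_1$, if $\delta(B)\ll\delta$, then for all $i\in[n]$,*

$$2T_i=\tau_i+O\big(\delta L+b\sqrt{\delta L}\big).\tag{3}$$

*In particular, if also $b^2\gg\delta L$ and $\max_i\tau_i\ge\gamma b^2$ for a constant $\gamma>0$, then whp $\max_iT_i\ge(\gamma/2-o(1))b^2$.*

In [BS] the null bound has an extra factor $\max\{1,\sqrt{\delta L/n}\}$, and $b^2\gg\delta L^{1+\alpha}$ is assumed. Their statement has a constant $\gamma_1>0$ with $\max_i\tau_i\ge\gamma_1b^2$ and $\max_iT_i\ge\gamma_1b^2/2$. Any $\gamma_1<\gamma$ serves here. We do not claim the endpoint $\gamma_1=\gamma$; the original proof incurs the same loss of $o(b^2)$.

**Theorem 3.8 (Localization).** *Under $H_1$, suppose that $\delta(B)\ll\delta$, $b^2\gg\delta L$, and $\min_{i\in S}\tau_i\ge\gamma b^2$ for a constant $\gamma>0$. Then whp the statistics separate $S$.*

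To compare with [BS], split $q_i=q_i^{(1)}+q_i^{(2)}$ into its parts on and off $S$, and put $\tau_i^{gh}=q_i^{(g)\top}Nq_i^{(h)}$. Besides the detection hypotheses, they assume, for some $\gamma_2>0$ and $0<\epsilon<1/8$, that

$$\tau_i^{11}\ge\gamma_2b^2\ \ (i\in S),\qquad \tau_i^{11}\le\epsilon\gamma_2b^2\ \ (i\notin S),\qquad \tau_i^{12},\tau_i^{22}\le\epsilon\gamma_2b^2\ \ (i\in[n]).\tag{4}$$

Their proof applies the last bound to $|\tau_i^{12}|$ and $|\tau_i^{22}|$. Read that way, (4) gives $\tau_i\ge(1-3\epsilon)\gamma_2b^2$ on $S$, so Theorem 3.8 contains their result. Without absolute values their statement is false, by Example 3.

### 3.3 Summary

We recover the four detection theorems and ER localization under the original hypotheses or weaker ones. We recover localization for known $P$ and for the RDPG under weaker hypotheses than the original proofs use. Chung–Lu localization, which had no proof, needs additional assumptions.

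## 4 Discussion

In the Chung–Lu and RDPG models, fitting has the effect of replacing the neighborhood vector $a_i$ by a projection of it. That projection depends only on row $i$ of $A$, so conditioning on this row works just as it does for known $P$.

Our only input that is sharper than its counterpart in [BS] is the standard bound $\|A-Q\|=O(\sqrt\delta)$. With their bound $O(\sqrt{\delta L})$, the same argument still gives (3), and only the null estimate loses a factor $\sqrt L$. No constant in the proof depends on $d$, so the dimension may grow with $n$.

## 5 Appendix

We use the following standard inequalities.

**Lemma 5.1** (Hoeffding and Bernstein; see Boucheron, Lugosi and Massart, 2013, Chapter 2). *Let $Z=\sum_jw_j\xi_j$, with fixed weights and independent Bernoulli variables $\xi_j$, have mean $\mu$ and variance $\sigma^2$. Each of the bounds*

$$|Z-\mu|\le\|w\|\sqrt{cL/2},\qquad|Z-\mu|\le\sigma\sqrt{2cL}+\tfrac{2c}3\|w\|_\infty L$$

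*holds with probability at least $1-2n^{-c}$.*

If $0\le w_j\le m$, then $\sigma^2\le m\mu$, and therefore

$$\mu/2-O(mL)\le Z\le2\mu+O(mL).\tag{5}$$

In particular, $\|a_i\|^2=D_i=O(\delta(Q))$. Also $\|q_i\|^2\le\delta(Q)$.

**Lemma 5.2** (Weyl and Davis–Kahan; see Bhatia, 1997, Chapters III and VII). *Let $M,M'$ be symmetric matrices.*

1. *Their ordered eigenvalues differ by at most $\|M-M'\|$. Singular values satisfy $\sigma_{d+j}(M+M')\le\sigma_{d+1}(M)+\sigma_j(M')$.*
2. *Suppose that each has $d$ eigenvalues at least $\lambda$ and all others at most $\lambda-g$, where $g>0$. Then the orthogonal projectors onto their leading $d$-dimensional eigenspaces differ in norm by at most $\|M-M'\|/g$.*

**Lemma 5.3** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13). *Let $M$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded by $1$ in modulus. If $\max_j\sum_l\mathbb EM_{jl}^2\le\sigma^2$, then $\|M\|=O(\sigma+\sqrt L)$ whp.*

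Throughout, $E=A-Q$ and $r=B\mathbf 1$. The diagonal of $E$ is deterministic and bounded by $1$ in modulus, and $0\le r_j\le k$. When a node is fixed, we write $a,q,D$ for its two columns and its degree.

### 5.1 Proof of Theorem 3.1

By (1), $2T_i=a^\top Ba+a^\top Ea$. Given $a$, the quantity $\frac12a^\top Ea$ is a sum of independent centered edges. Its variance is at most $\sigma_{i,A}^2$ under either hypothesis. Bernstein's inequality gives, with probability at least $1-2n^{-c}$,

$$\big|T_i-\tfrac12a^\top Ba\big|\le C_i.\tag{6}$$

**Under $H_0$.** Here $B=0$, so (6) gives the claim.

**Under $H_1$.** By (5), $Va\le2Vq+O(L)\mathbf 1$ coordinatewise. Using this twice,

$$a^\top Va\le2q^\top Va+O(LD)\le4q^\top Vq+O(L\,\delta(Q)).$$

Since $q^\top Vq\le\|V\|_F\|q\|^2$, we get $C_i=O(\nu)$. For $i\in S$, we have $a^\top Ba=\|B^{-i}\|_{1,1}\ge\beta_0\gg\nu$, so (6) gives $T_i>C_i$. The error in (6) is $O(\nu)$ for every fixed $c$, so this conclusion holds whp. ∎

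### 5.2 Proof of Theorem 3.2

For $z\in[0,1]^n$ we have $1-z_j\le1-z_jz_l\le(1-z_j)+(1-z_l)$. Multiplying by $B_{jl}$ and summing gives

$$r^\top(\mathbf 1-z)\le\beta-z^\top Bz\le2r^\top(\mathbf 1-z).$$

Hence, for $v\notin S$, (5) yields

$$\beta-a_v^\top Ba_v\ \ge\ r^\top(\mathbf 1-a_v)\ \ge\ \tfrac12r^\top(\mathbf 1-q_v)-O(kL)\ \ge\ G/4-O(kL).$$

For $i\in S$, $a_i^\top Ba_i=\beta-2r_i\ge\beta-2k$. By (6) and the bound $C_j=O(\nu)$, which holds at every node,

$$2(T_i-T_v)\ge G/4-O(\nu+kL)>0.$$

We also have $r^\top(\mathbf 1-a_v)>0$, so $v$ has a non-neighbor in $S$. ∎

### 5.3 Proof of Theorems 3.3 and 3.4

Fix $i$ and let $\rho=\binom D2\big/\big(\binom{n-1}2-\binom D2\big)$. Since $k\ll n$, Hoeffding's inequality gives $D\le(p_1+o(1))n$, so $\rho=O(1)$.

By definition, $T_i=\sum w_{jl}A_{jl}$ over the pairs of $[n]\setminus\{i\}$, with weight $1$ on pairs of neighbors of $i$ and weight $-\rho$ on the others. The weights sum to zero, and their squares sum to $(1+\rho)\binom D2$. Apply Bernstein's inequality given $a$, and use $D=O(np+k)$:

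$$T_i=\sum w_{jl}B_{jl}+O\big((np+k)\sqrt{p(1-p)L}+L\big).$$

**Under $H_0$.** Set $k=0$ and $B=0$.

**Under $H_1$.** The error is $o(k^2)$. For $i\in S$, the main term equals $(1-p)\binom{k-1}2$. For $i\notin S$, it is at most $(1-p)\binom R2$, where $R$ counts the neighbors of $i$ in $S$. Since $k\gg L$, Hoeffding's inequality gives $R\le(p_1+o(1))k<k$. Separation and exact recovery follow. ∎

### 5.4 Proof of Theorems 3.5 and 3.6

Note that $\|\theta\|^2\le s\max_j\theta_j=\delta\le s$, so $\mathbf 1^\top A\mathbf 1\ge s^2/3$ whp by (5). Fix $i$ and put

$$t=\theta^\top a/s\in[0,1],\qquad x=a-t\mathbf 1 .$$

We have $(A-\widehat P)\mathbf 1=0$ and $Px=0$. The last term of (1) is at most $\max_jD_j=O(\delta)$. Therefore

$$2T_i=x^\top(B+E)x-\frac{\big(x^\top(B+E)\mathbf 1\big)^2}{\mathbf 1^\top A\mathbf 1}+O(\delta).$$

Condition on $a$. Since $|x_j|\le1$, the diagonal of $E$ and its $i$th row and column contribute $O(\delta)$ to each of $x^\top Ex$ and $x^\top E\mathbf 1$. Every other entry $E_{jl}$ is centered with variance at most $\theta_j\theta_l$, and $\sum_j\theta_jx_j^2=t(1-t)s\le D$. The two conditional variances are thus $O(D^2)$ and $O(s^2)$.

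Bernstein's inequality gives $x^\top Ex=O(\delta\sqrt L)$ and $x^\top E\mathbf 1=O(s\sqrt L)$. Since $|x^\top B\mathbf 1|\le\beta$,

$$2T_i=x^\top Bx+O\big(\delta\sqrt L+\beta^2/s^2\big).\tag{7}$$

**Under $H_0$.** Set $B=0$.

**Under $H_1$.** By (2), the error in (7) is $o(\beta)$. If $\max_{j\notin S}P_{ij}\le p_1$, Hoeffding's inequality gives $ts\le\sum_{j\in S}\theta_j+p_1s+O(\sqrt{sL})$, so $t\le p_1+o(1)$. For $i\in S$, the vector $x$ equals $1-t$ on $S\setminus\{i\}$. Hence $x^\top Bx=(1-t)^2\beta+O(\delta(B))$, which proves Theorem 3.5.

In Theorem 3.6, the bound on $t$ holds at every node, and $\beta\ge\frac23k(k-1)$. For $i\notin S$, Hoeffding's inequality gives

$$r^\top a\le p_1\beta+O(k^{3/2}\sqrt L)=(p_1+o(1))\beta.$$

So $i$ has a non-neighbor in $S$, and $x^\top Bx\le r^\top a+t^2\beta\le(p_1+p_1^2+o(1))\beta$. Finally, $p_1+p_1^2<(1-p_1)^2$ when $p_1<1/3$. ∎

### 5.5 Proof of Theorem 3.7

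We have $b\le\delta(B)\ll\delta$, and $\|E\|=O(\sqrt\delta)$ by Lemma 5.3. By Weyl's inequality, each of $Q$ and $A$ has $d$ eigenvalues in $[c_1\delta/2,\,2\delta]$, and its other eigenvalues are $o(\delta)$. Since $P$ has rank $d$, also

$$\sigma_j(N)=\sigma_{d+j}(Q)\le\sigma_j(B),\qquad\text{so}\qquad\|N\|\le b,\quad\|N\|_*\le\|B\|_*.\tag{8}$$

**The residual.** Let $K$ and $\widehat K$ be the orthogonal projectors onto the complements of the leading $d$-dimensional eigenspaces of $Q$ and $A$. By Davis–Kahan, $\Delta=\widehat K-K$ has norm $O(\delta^{-1/2})$. Expanding,

$$A-\widehat P=\widehat KA\widehat K=N+KEK+\big(\Delta AK+KA\Delta+\Delta A\Delta\big).$$

Since $AK=N+EK$ has norm $O(b+\sqrt\delta)$ and $\|A\|\le2\delta$, the term in parentheses has norm $O(1+b/\sqrt\delta)$. Moreover,

$$0\le\widehat P_{jj}\le(A^2)_{jj}/\lambda_d(A)=D_j/\lambda_d(A)=O(1).$$

Fix $i$ and put $x=Ka$. As $\|x\|^2\le\|a\|^2=O(\delta)$, equation (1) becomes

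$$2T_i=a^\top Na+x^\top Ex+O(\delta+b\sqrt\delta).$$

**Bounding $x^\top Ex$.** Condition on $a$, which fixes $x$. The edges not incident to $i$ have weights $2x_jx_l$, so by Hoeffding's inequality they contribute $O(\|x\|^2\sqrt L)=O(\delta\sqrt L)$. The diagonal and the edges at $i$ contribute at most $\|x\|^2+2|x_i|\,\|x\|\,\|a-q\|$ in modulus. This is $O(\delta)$, because $A_{ii}=0$ gives

$$|x_i|=|e_i^\top(I-K)a|\le\|(I-K)e_i\|\,\|a\|\le\frac{\|Qe_i\|}{\lambda_d(Q)}\,\|a\|=O(1).$$

Therefore

$$2T_i=a^\top Na+O\big(\delta\sqrt L+b\sqrt\delta\big).\tag{9}$$

**Under $H_0$.** Here $b=0$ and $N=0$, so (9) is the claim.

**Under $H_1$.** Put $y=a-q$, so that $a^\top Na=\tau_i+2y^\top Nq+y^\top Ny$. For every fixed vector $u$, Hoeffding's inequality gives $u^\top y=O(\|u\|\sqrt L)$; the deterministic coordinate $y_i$ adds at most $\|u\|$. Apply this to $u=Nq$ and to each member of an orthonormal eigenbasis $u_1,\dots,u_n$ of $N$:

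$$y^\top Nq=O(b\sqrt{\delta L}),\qquad y^\top Ny=\sum_j\lambda_j(N)(u_j^\top y)^2=O(\|N\|_*L).$$

On $S\times S$, the matrix $B$ is the all-ones matrix minus the block of $P$ with its diagonal raised to $1$. Both matrices are positive semidefinite with trace $k$. By (8),

$$\|N\|_*\le2k\le2\delta(Q)+2=O(\delta).$$

Substituting in (9) proves (3). If $b^2\gg\delta L$, the error in (3) is $o(b^2)$, and the last assertion follows. ∎

### 5.6 Proof of Theorem 3.8

By (3), it suffices to show that $\tau_v=o(b^2)$ uniformly over $v\notin S$. For such $v$, $q_v$ is a column of $P$. So $q_v=Pz$ for some $z$ with $\|z\|\le\|q_v\|/\lambda_d(P)=O(\delta^{-1/2})$. Since $KP=N-KB$ has norm at most $2b$, and $N=KNK$,

$$|\tau_v|\le b\,\|KPz\|^2=O(b^3/\delta)=o(b^2).\qquad∎$$

### 5.7 Counterexamples to the printed localization statements

These examples justify the corrections in Section 3. None of the proofs above uses them. Powers are rounded to integers.

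**Example 1 (known $P$).** Let $k=n^{0.6}$ and $m=n^{0.35}$, and let $P=0$ on $S\times S$. Give one node $v\notin S$ connection probability $0$ to $m$ nodes of $S$ and probability $1$ to the rest of $S$. All other edge probabilities are $1/2$.

The two conditions for separation in [BS] reduce to $k^2\gg n\sqrt L$ and $G\gg kL$. Both hold, since $G\asymp km=n^{0.95}$.

Take $i\in S$ with $P_{iv}=0$. Given $a_i$ and $a_v$, the difference $T_i-T_v$ is $G/2$ plus a sum of independent symmetric $\pm\frac12$ variables, whp $\Theta(n^2)$ in number. As $G\ll n$, the central limit theorem gives $\mathbb P(T_i>T_v)\to1/2$.

**Example 2 (Chung–Lu).** Let $k=n^{3/4}$. Put $\theta=1$ outside $S$ and at one node $i\in S$, and $\theta=0$ on the rest of $S$. All the detection hypotheses of [BS] hold.

At $i$ and at every $v\notin S$, we have $t=1-1/s$. So (7) gives $T_i=o(\beta)$ and $2T_v\sim\beta$, and separation fails. If positive parameters are required, replace $0$ by $n^{-3}$. This produces the same graph with probability tending to one.

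**Example 3 (RDPG).** Let $J_m$ be the $m\times m$ all-ones matrix, $k_0=m^{0.4}$ and $k_1=m^{0.7}$. Take $P=J_{2m}\oplus J_m\oplus0_{k_0}$, so $d=2$. Let $S=S_0\cup S_1$, where $S_0$ is the zero block and $S_1$ consists of $k_1$ nodes of the middle block. Let $W$ be the rest of that block. The graph is deterministic, $\delta(B)\ll\delta=2m$, and $b^2\sim k_0k_1\sim m^{1.1}$. The leading eigenvectors are the Perron vectors of the two components.

On $S\cup W$, let $(\mu,u)$ be the Perron pair of either $Q$ or $A+I$, scaled so that $u=1$ on $S_1$. Put $\eta=\sum_{j\in S_0}u_j$. The eigenvalue equations give $\mu=\mathbf 1^\top u$, with $u=1-\eta/\mu$ on $W$ and $u=k_1/(\mu-k_0+O(1))$ on $S_0$. Since $m\le\mu\le m+k_0$, in both cases

$$\eta=k_0k_1/m+o(1),\qquad\mu=m+o(1),\qquad\|u\|^2=m-2\eta+o(1).$$

On this component $N=Q-\mu uu^\top/\|u\|^2$, and elsewhere $N=0$. Up to $o(b^2)$, the entries of $N$ sum to $b^2$ over $S_0\times S_1$, to $-b^2$ over $S_0\times W$, and to $0$ over $S_1\times W$ and each diagonal block. Thus $(\tau_i^{11},\tau_i^{12},\tau_i^{22})/b^2$ tends to $(2,0,0)$ on $S_0$, to $(2,-1,0)$ on $S_1$, and to $(0,0,0)$ off $S$. The detection hypotheses and (4) therefore hold with $\gamma_1=\gamma_2=1$.

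For $i\in S_1$, both $a_i^\top Aa_i$ and $a_i^\top\widehat Pa_i=(\mu-1)^3/\|u\|^2$ equal $m^2-3m+2\eta m+o(m)$. The last term of (1) is asymptotic to $m$, so $2T_i\sim m$. For $v$ in the first block, $2T_v=(2m-1)(2m-2)/(2m)\sim2m$. Separation fails.

## References

Alon, N., Krivelevich, M. and Sudakov, B. (1998). Finding a large hidden clique in a random graph. *Random Structures & Algorithms* 13, 457–466.

Arias-Castro, E. and Verzelen, N. (2014). Community detection in dense random networks. *Annals of Statistics* 42, 940–969.

Athreya, A. et al. (2017). Statistical inference on random dot product graphs: a survey. *Journal of Machine Learning Research* 18, 8393–8484.

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability* 44, 2479–2506.

[BS] Bhadra, S. and Sengupta, S. Detecting and localizing anomalous cliques in inhomogeneous networks using egonets. arXiv:1807.08925. (Theorem numbers refer to the two-author version. An earlier version, by Sengupta, studies egonet p-values.)

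Bhatia, R. (1997). *Matrix Analysis*. Springer.

Bogerd, K., Castro, R. M., van der Hofstad, R. and Verzelen, N. (2021). Detecting a planted community in an inhomogeneous random graph. *Bernoulli* 27, 1159–1188.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Jin, J., Ke, Z. T., Turner, P. and Zhang, A. R. (2023). Phase transition for detecting a small community in a large network. arXiv:2303.05024.

Miller, B. A., Beard, M. S., Wolfe, P. J. and Bliss, N. T. (2015). A spectral framework for anomalous subgraph detection. *IEEE Transactions on Signal Processing* 63, 4191–4206.

Newman, M. E. J. (2006). Modularity and community structure in networks. *Proceedings of the National Academy of Sciences* 103, 8577–8582.

Vu, T., Chunikhina, E. and Raich, R. (2021). Perturbation expansions and error bounds for the truncated singular value decomposition. arXiv:2009.07542.

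Xie, F. (2024). Entrywise limit theorems for eigenvectors of signal-plus-noise matrix models with weak signals. *Bernoulli* 30, 388–418.
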